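# On the cost functions of α-pessimistic bilevel linear programs: a spectral threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** In the α-pessimistic model of Zare, Özaltın and Prokopyev, the follower secures a fraction α of his optimal value and, subject to this, harms the leader as much as he can. We ask which functions of the leader's decision arise as her cost, when the follower solves a bounded linear program and no feasible response makes the cost negative. To every positive function $g$ we attach a threshold $\alpha^*(g)$, the supremum of the spectral radii of certain nonnegative matrices built from $g$. No follower with $\alpha<\alpha^*(g)$ produces $g$. If the leader has finitely many decisions, then every $\alpha>\alpha^*(g)$ is possible, and the threshold can be computed to any precision by linear programming from the table of values of $g$. On a polytope, and for $0<\alpha<1$, a positive continuous $g$ is a uniform limit of α-pessimistic costs if and only if $\alpha\ge\alpha^*(g)$. If $g$ is also piecewise linear and $\alpha>\alpha^*(g)$, it is represented exactly on every polytope in the interior of its domain. As an example, the zigzag with $k$ equally spaced valleys, alternating between $1$ and $\theta\in(0,1/2]$, is representable if and only if $\alpha\ge(1-\theta)/(1-\theta\cos^2(\pi/2k))$.

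**Keywords** Bilevel linear programs · Pessimistic bilevel programs · Suboptimal follower · Representability · Spectral radius

## 1 Introduction

A bilevel program describes two decision-makers who act in turn. The leader (she) fixes $x$, and the follower (he) then solves a problem whose data depend on $x$. The pessimistic formulation resolves his ties against her. In defense and interdiction he may go further and accept a worse outcome for himself in order to hurt her. Zare, Özaltın and Prokopyev [14] describe this behavior by a single parameter $\alpha\in[0,1]$. Related models of suboptimal followers are studied in [5, 15].

We work with the cost-minimization form of the model, which [14] uses for the defender–attacker problem. Let $X\subset\mathbb R^n$ be the leader's feasible set, let $Y(x)=\{y\ge0: Ax+By\le h\}$, and let

$$H_\alpha(x)=\Big\{y\in Y(x): d_2^\top y\ge\alpha\max_{y'\in Y(x)}d_2^\top y'+(1-\alpha)L\Big\}.$$

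The leader solves

$$[\alpha\text{-BMIP}]\qquad \min_{x\in X}\ g_\alpha(x),\qquad g_\alpha(x)=\max_{y\in H_\alpha(x)}\big(c_0+c^\top x+d_1^\top y\big).\tag{1}$$

We assume the following throughout.

- **A1:** $X$ is a nonempty finite union of polytopes, for example a finite set or the mixed-integer points of a polytope.
- **A2:** $Y(x)$ is nonempty and bounded for all $x\in X$.
- **A3:** $d_2^\top y\ge L$ and $c_0+c^\top x+d_1^\top y\ge0$ for all $x\in X$ and $y\in Y(x)$.

The second part of A3 holds in the defender–attacker problem. In the payoff-maximization form of the model, it amounts to measuring cost as the shortfall from a known upper bound on the payoff.

Call $g:X\to\mathbb R_+$ **α-representable** if $g=g_\alpha$ for some data satisfying A2 and A3. On a polytope, the min–max case $\alpha=0$ yields the nonnegative concave piecewise linear functions. The pessimistic case $\alpha=1$ yields all nonnegative continuous piecewise linear functions. Our question is:

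*Which functions are α-representable for $0<\alpha<1$?*

The question also has a practical reading. As [14] points out, the leader may not know α. If she observes only her own costs, which values of α can she rule out?

Representability has been studied for followers who optimize exactly. Basu, Ryan and Sankaranarayanan [4] characterize the feasible sets of linear and mixed-integer bilevel programs. Bolte, Le, Pauwels and Vaiter [6] characterize the value functions of polynomial bilevel programs. These results say, roughly, that every object of the right algebraic type occurs. For $0<\alpha<1$ this is no longer true. The only quantitative obstruction that we can extract from earlier work is

$$g\ge(1-\alpha)\operatorname{cav}g,\tag{2}$$

where $\operatorname{cav}g$ is the least concave majorant of $g$. It follows from [14, Corollary 2]. We show that (2) is far from sufficient, and we determine the exact threshold. The contributions are as follows.

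- First, we reduce representability to a system of inequalities and show that two follower's variables always suffice (Sect. 2).

- Second, we define $\alpha^*(g)$ for positive $g$ through the spectral radii of matrices associated with martingales on $X$. For finite $X$, we prove that $g$ is α-representable when $\alpha>\alpha^*(g)$ and is not when $\alpha<\alpha^*(g)$. For a given rational α, a linear program of size polynomial in the table of $g$ decides the question, even if the costs are known only up to positive intervals (Sect. 3).

- Third, we show that finite subsets capture every obstruction to uniform approximation of a positive continuous function on a polytope. For positive piecewise linear $g$ and $\alpha>\alpha^*(g)$, we construct a linear follower that reproduces $g$ exactly on any given polytope in the interior of $X$ (Sect. 4).

Finally, in Sect. 5 we treat a single leader's variable and compute the threshold of deep zigzags in closed form. We also give functions that are arbitrarily close to a constant and yet force α to be arbitrarily close to 1.

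Several tools are borrowed. The linear test is in the spirit of Afriat's theorem and efficiency index in revealed preference theory [1, 2]. Describing concave envelopes by martingales is classical; see [3]. Maximizing a spectral radius over policies, and the policy improvement argument, come from multiplicative Markov decision chains [9, 13]. The patching in Lemma 4 follows an idea of Richberg [11].

## 2 Representable functions: min–max versus pessimistic cases

Write $C=\operatorname{conv}X$. A *polyhedral concave* function is a minimum of finitely many affine functions.

**Lemma 1** *Let $\alpha\in[0,1]$. A function $g:X\to\mathbb R_+$ is α-representable if and only if there are a polyhedral concave function $v\ge0$ on $C$, and finitely many affine functions $\ell_i$ and numbers $\lambda_i\ge0$, such that*

$$\lambda_iv\le\ell_i\ \text{ on }C\text{ for all }i,\qquad g=\min_i\,(\ell_i-\alpha\lambda_iv)\ \text{ on }X.\tag{3}$$

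*In that case a follower with two variables suffices.*

*Proof* ⇐ Let the follower maximize $u$ subject to

$$u,w\ge0,\qquad u\le v(x),\qquad w+\lambda_iu\le\ell_i(x)\ \text{ for all }i.$$

Let $L=0$ and let the leader's cost be $w$. The point $(u,w)=(v(x),0)$ is feasible, so the follower's optimal value is $v(x)$. Subject to $u\ge\alpha v(x)$, the largest $w$ is attained at $u=\alpha v(x)$, and it equals $g(x)$.

⇒ Consider the triples $(x,\ d_2^\top y-L,\ c_0+c^\top x+d_1^\top y)$ with $x\in X$ and $y\in Y(x)$. They form a finite union of polytopes, whose convex hull $K$ is a polytope in $C\times\mathbb R_+^2$. The follower's constraints are jointly convex in $(x,y)$, so taking the hull adds no triple with $x\in X$. For $x\in C$ and $t\le v(x)$ define

$$v(x)=\max\{u:(x,u,w)\in K\},\qquad W(x,t)=\max\{w:(x,u,w)\in K,\ u\ge t\}.$$

Both functions are polyhedral concave on their domains, and $g(x)=W(x,\alpha v(x))$ on $X$. Write $W(x,t)=\min_i(\ell_i(x)-\lambda_it)$. Since $W\ge0$, letting $t\to-\infty$ gives $\lambda_i\ge0$, and taking $t=v(x)$ gives $\lambda_iv\le\ell_i$. □

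**Proposition 1** *Let $g:X\to\mathbb R_+$.*

*(i) $g$ is 0-representable if and only if it extends to a nonnegative polyhedral concave function on $C$.*

*(ii) Let $\alpha\in(0,1]$. If $g=q-p$ on $X$, where $p,q$ are polyhedral concave and $0\le p\le\alpha q$ on $C$, then $g$ is α-representable.*

*(iii) If $g$ is α-representable, then (2) holds, and $g$ is $\alpha'$-representable for every $\alpha'\in[\alpha,1]$.*

*Proof* (i) This is Lemma 1 with $\alpha=0$.

(ii) In (3), take $v=p$ and $\lambda_i=1/\alpha$, and let the $\ell_i$ be the affine pieces of $q$.

(iii) If the index $i$ attains the minimum at $x$, then $g(x)\ge(1-\alpha)\ell_i(x)$. Since $\ell_i\ge g$ on $X$, this gives (2). For $\alpha'>\alpha$, replace $\lambda_i$ by $\lambda_i\alpha/\alpha'$. □

Every continuous piecewise linear function on a polytope is a difference of polyhedral concave functions [10]; see also [7]. Adding a constant to both terms makes $p\ge0$. By (ii), every nonnegative such function is 1-representable, and every positive one is α-representable for some $\alpha<1$.

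*Remark 1* Some normalization such as A3 is needed. By (ii), any continuous piecewise linear function becomes α-representable, for any given $\alpha>0$, once a large enough constant is added.

*Remark 2* For a positive polyhedral *convex* $g$ on a polytope, (2) is also sufficient: take $q=\operatorname{cav}g$ and $p=q-g$. Thus $1-\beta+\beta|x|$ on $[-1,1]$, with $0<\beta<1$, is α-representable exactly when $\alpha\ge\beta$. In particular, the classes of α-representable functions increase strictly with α.

## 3 Finitely many decisions: a spectral threshold

In this section $X$ is finite and $g>0$, unless stated otherwise. We begin with a linear test that allows for imprecise observations.

**Proposition 2** *Let $0<a\le b$ be functions on $X$, and let $\alpha\in(0,1)$. Some α-representable $g$ satisfies $a\le g\le b$ if and only if the following system is feasible. Its unknowns are numbers $v(x)\ge0$ and $t_x>0$ and affine functions $m_x,\sigma_x$, for $x\in X$.*

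$$m_x\ge v\ \text{ on }X,\qquad m_x(x)=v(x),\tag{4a}$$

$$\sigma_x\ge v\ \text{ on }X,\qquad \sigma_x\ge\alpha v+t_xa\ \text{ on }X,\qquad \sigma_x(x)\le\alpha v(x)+t_xb(x).\tag{4b}$$

*Proof* ⇐ Extend $v$ to $C$ by its least concave majorant. The extension is polyhedral, agrees with $v$ on $X$ by (4a), and lies below every $\sigma_x$. Put $\ell_x=\sigma_x/t_x$ and $\lambda_x=1/t_x$. By Lemma 1, $g=\min_x(\ell_x-\alpha\lambda_xv)$ is α-representable. By (4b), $a\le g\le b$.

⇒ Take a representation (3), and let $m_x$ be an affine piece of $v$ that is active at $x$. Let $(\ell,\lambda)$ attain the minimum in (3) at $x$. If $\lambda>0$, put $\sigma_x=\ell/\lambda$ and $t_x=1/\lambda$. If $\lambda=0$, choose $t_x>0$ with $t_xa\ge v$ on $X$, and put $\sigma_x=\alpha m_x+t_x\ell$. In both cases (4b) holds. □

The system is homogeneous, so $t_x>0$ may be replaced by $t_x\ge1$. It is then a linear program with $O(n|X|)$ variables and $O(|X|^2)$ constraints.

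Next, we define the threshold. For $\mu\in\mathbb R_+^X$ write $\mu(f)=\sum_z\mu_zf(z)$, and let $\delta_x$ be the unit mass at $x$.

- A **split** of $x\in X$ is a pair $(\mu,\nu)\in\mathbb R_+^X\times\mathbb R_+^X$ such that $\mu+\nu$ is a probability vector with mean $x$.
- A split is **admissible** if $\nu=0$ or $\mu(g)\ge g(x)$.
- A split is **trivial** if $\mu+\nu=\delta_x$. Since $g(x)>0$, the only admissible trivial split is $(\delta_x,0)$.
- A **policy** $\pi$ assigns an admissible split $(\mu^x,\nu^x)$ to every $x\in X$.

A policy defines a Markov chain with transition probabilities $\mu^x+\nu^x$. We call the moves drawn from $\nu^x$ *marked*. Admissibility says that marks may be placed only if the unmarked part of the move already carries expected cost at least $g(x)$.

Let $S$ be the set of points whose split is not trivial, and put

$$M=(\mu^x_z)_{x,z\in S},\qquad N=(\nu^x_z)_{x,z\in S}.$$

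The chain is a martingale on a finite set, so it is eventually constant. It therefore leaves $S$ almost surely, and the spectral radius of $M$ satisfies $\rho(M)<1$. Define

$$Q=(I-M)^{-1}N,\qquad\rho(\pi)=\rho(Q),\qquad\alpha^*(g)=\sup_\pi\rho(\pi),\tag{5}$$

with $\rho(\pi)=0$ if $S$ is empty. The entry $(Q^j\mathbf 1)_x$ is the probability that the chain started at $x$ makes $j$ marked moves and is still in $S$ after the $j$-th. It tends to zero, so $\rho(\pi)<1$. Thus $\alpha^*(g)$ is the slowest geometric rate at which the probability of collecting many marks can decay.

For a positive function on an arbitrary set $X$, define $\alpha^*(g)$ as the supremum of $\alpha^*(g|_P)$ over finite $P\subseteq X$. This agrees with (5) for finite $X$, because a policy on $P$ extends by trivial splits.

Call $v:X\to\mathbb R$ **α-excessive** if, for every $x$ and every admissible split of $x$,

$$v(x)\ge\mu(v)+\nu(v)/\alpha.\tag{6}$$

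The admissible splits of $x$ form a union of two polytopes, one given by $\nu=0$ and the other by $\mu(g)\ge g(x)$. Call a policy *extreme* if each of its splits is a vertex of one of these polytopes. Let $\beta$ be the largest value of $\rho(\pi)$ over the finitely many extreme policies. Then $\beta<1$ and $\beta\le\alpha^*(g)$.

**Lemma 2** *For every $\alpha\in(\beta,1)$ there is a positive α-excessive function.*

*Proof* For an extreme policy $\pi$, let $v^\pi$ equal 1 outside $S$ and satisfy $v^\pi(x)=\mu^x(v^\pi)+\nu^x(v^\pi)/\alpha$ on $S$. This function exists and is unique, because $\rho(Q)<\alpha$ gives

$$(I-M-N/\alpha)^{-1}=(I-Q/\alpha)^{-1}(I-M)^{-1}\ge I\quad\text{entrywise.}$$

The same inequality gives a comparison principle. If $f=1$ outside $S$ and $f(x)\le\mu^x(f)+\nu^x(f)/\alpha$ on $S$, then $f\le v^\pi$, with strict inequality wherever the hypothesis is strict. Taking $f\equiv1$ shows that $v^\pi\ge1$.

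Choose an extreme $\pi$ that maximizes $\sum_xv^\pi(x)$. Suppose that $v^\pi$ violates (6) at some $x$. By linearity, it does so for a vertex split, and this split is not trivial. Using it at $x$ gives an extreme policy $\pi'$ with $S'=S\cup\{x\}$. The comparison principle for $\pi'$, applied to $f=v^\pi$, gives $v^{\pi'}\ge v^\pi$ with strict inequality at $x$. This contradicts the choice of $\pi$. □

**Proposition 3** *Let $X$ be finite and $g>0$. Then the supremum in (5) is attained, and $\alpha^*(g)<1$. Moreover:*

*(i) if $g$ is α-representable, then $\alpha\ge\alpha^*(g)$;*

*(ii) if $\alpha^*(g)<\alpha\le1$, then $g$ is α-representable, with $v>0$ in (3).*

*Proof* By Proposition 1(iii) and its proof, it suffices to consider $\alpha\in(0,1)$.

(i) Take a solution of (4) with $a=b=g$. For a split with $\nu=0$, inequality (6) follows from (4a). For an admissible split of $x$ with $\nu\ne0$,

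$$\alpha v(x)+t_xg(x)\ \ge\ \sigma_x(x)\ =\ \mu(\sigma_x)+\nu(\sigma_x)\ \ge\ \alpha\mu(v)+t_xg(x)+\nu(\sigma_x).$$

Since $\sigma_x\ge v$, this gives (6). Since $\sigma_x\ge t_xg>0$, it also gives $v(x)>0$.

Let $Z=\{x:v(x)=0\}$. We have just seen that an admissible split of $x\in Z$ has $\nu=0$, and by (6) its $\mu$ is supported in $Z$. Hence, for any policy, the rows of $Q$ indexed by $Z\cap S$ vanish. Furthermore, (6) gives $(I-M)v_S\ge Nv_S/\alpha$, and so $Qv_S\le\alpha v_S$. As $v$ is positive on $S\setminus Z$, we obtain $\rho(Q)\le\alpha$.

(ii) Let $\alpha\in(\beta,1)$, and let $v>0$ be α-excessive. Fix $x$. By (6), the linear program

$$\max\{\alpha\mu(v)+\nu(v):\ (\mu,\nu)\text{ is a split of }x,\ \mu(g)\ge g(x)\}$$

has value $\alpha v(x)$, attained by the trivial split. By duality, there are an affine function $\sigma_x$ and a number $t_x\ge0$ with

$$\sigma_x\ge v,\qquad\sigma_x-t_xg\ge\alpha v,\qquad\sigma_x(x)-t_xg(x)=\alpha v(x).$$

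Here $t_x>0$, since otherwise $\alpha v(x)=\sigma_x(x)\ge v(x)>0$. In the same way, duality for the splits with $\nu=0$ gives $m_x$ as in (4a). So (4) is feasible with $a=b=g$, and the proof of Proposition 2 yields (3) with $v>0$.

Thus $g$ is α-representable for all $\alpha\in(\beta,1)$. By (i), $\alpha^*(g)\le\beta$. Hence $\alpha^*(g)=\beta$, which proves the remaining claims. □

Restricting to finite subsets gives the first of the following corollaries. Bisection on α in (4) gives the second.

**Corollary 1** *For any $X$ satisfying A1, a positive α-representable function has $\alpha^*(g)\le\alpha$.*

**Corollary 2** *Given a finite rational table of positive values of $g$, one can compute $\alpha^*(g)$ to within $2^{-r}$ in time polynomial in $r$ and the size of the table.*

*Remark 3* Suppose the leader has observed positive costs $g$ on a finite set $P$ and knows only that A2 and A3 hold on $P$. The values of α consistent with her data form an interval with endpoints $\alpha^*(g)$ and 1. So $\alpha^*(g)$ is the best lower bound she can deduce, and she can never deduce an upper bound below 1. If $P\subseteq\{0,1\}^n$, every split is trivial and $\alpha^*(g)=0$. Informative observations must include a decision in the convex hull of the others.

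*Remark 4* In the strong-α-weak model of [14], with cooperation level $\gamma<1$, the cost $F$ is a convex combination of the optimistic cost and $g_\alpha$. Under A3 it satisfies $F\le g_\alpha\le F/(1-\gamma)$. Proposition 2 with these bounds therefore gives a necessary condition on $(\gamma,\alpha)$. We do not claim that it is sufficient.

## 4 Continuous decisions: finite tests suffice

In this section $X$ is a polytope with nonempty interior, and $g$ is continuous and positive on $X$. The first lemma passes from finite subsets to the interior of $X$.

**Lemma 3** *Let $\alpha\in(0,1)$ with $\alpha\ge\alpha^*(g)$. There is a positive concave function $v$ on $\operatorname{int}X$ such that every $x\in\operatorname{int}X$ has an affine function $\ell_x$ and a number $\lambda_x\ge0$ with*

$$\lambda_xv\le\ell_x\ \text{ and }\ g+\alpha\lambda_xv\le\ell_x\ \text{ on }\operatorname{int}X,\qquad g(x)+\alpha\lambda_xv(x)=\ell_x(x).\tag{7}$$

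*The pairs $(\ell_x,\lambda_x)$ are bounded when $x$ ranges over a compact subset of $\operatorname{int}X$.*

*Proof* Take finite sets $P_1\subset P_2\subset\cdots\subset X$ that contain the vertices of $X$ and have dense union. Take $\alpha_k\in(\alpha,1)$ decreasing to α. By Proposition 3, $g|_{P_k}$ has a representation (3) with parameter $\alpha_k$ and a function $v_k>0$ on $X$. After rescaling $v_k$ and the multipliers, $v_k(x_0)=1$ at a fixed interior point $x_0$.

By concavity and nonnegativity, the $v_k$ are uniformly bounded on $X$. They are also uniformly bounded away from zero on compact subsets of $\operatorname{int}X$. Hence a subsequence converges, uniformly on such subsets, to a positive concave function $v$ [12, Theorem 10.9].

Given $x\in\operatorname{int}X$, choose $x_k\in P_k$ tending to $x$, and let $(\ell^k,\lambda^k)$ attain the minimum in (3) at $x_k$. Then

$$\ell^k\ge0\ \text{ on }X,\qquad\lambda^kv_k(x_k)\le\ell^k(x_k)\le\frac{g(x_k)}{1-\alpha_k}.$$

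An affine function that is nonnegative on $X$ is bounded in terms of its value at an interior point, uniformly over compact sets of such points. So these pairs are bounded. Any limit point satisfies (7), by continuity and the density of $\bigcup_kP_k$. The same estimates applied to (7) prove the last claim. □

The function $v$ of Lemma 3 need not be polyhedral. An arbitrary polyhedral approximation moves its creases away from those of $g$, which destroys the equality in (7). The next lemma gives an approximation that preserves the equality. We state it for homogeneous functions, so that it can be proved by induction on the dimension.

Let $E$ be a Euclidean space, whose vectors we identify with linear functions. Given a function $g$, say that $\Gamma\subset E\times\mathbb R_+$ **supports $v$ on $D$** if every $x\in D$ has a pair $(s,\tau)\in\Gamma$ such that

$$v+\tau g\le s\ \text{ on }D,\ \text{ with equality at }x.$$

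Let $\Gamma_\delta=\{(s',\tau):(s,\tau)\in\Gamma,\ |s'-s|\le\delta\}$. Homogeneous functions take the value 0 at the origin.

**Lemma 4** *Let $\Omega\subseteq E$ be a nonempty open convex cone, possibly $E$ itself. Let $v$ and $g$ be positively homogeneous on $\Omega$, with $v$ concave and $g$ continuous and piecewise linear. Suppose a compact set $\Gamma$ supports $v$ on $\Omega$. Let $D\subseteq\Omega\cup\{0\}$ be a closed convex cone and let $\delta>0$. Then there is a minimum $p$ of finitely many linear functions such that $|p(z)-v(z)|\le\delta|z|$ on $D$ and $\Gamma_\delta$ supports $p$ on $D$.*

*Proof* The claim is trivial if $D=\{0\}$, which covers $\dim E=0$. We use induction on $\dim E$. Put $\eta=\delta/2$ and $\hat v(z)=v(z)-\eta|z|$.

*Step 1: tangent functions.* Fix a unit vector $e\in D$. Let $v_e$ and $g_e$ be the directional derivatives of $v$ and $g$ at $e$. They are finite and positively homogeneous on $E$. The function $v_e$ is concave and satisfies $v_e\ge v$ on $\Omega$. The function $g_e$ is piecewise linear and equals $g$ on a conic neighborhood of $e$. For all real $r$,

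$$v_e(z+re)=v_e(z)+rv(e),\qquad g_e(z+re)=g_e(z)+rg(e).$$

Let $\Gamma^e$ be the compact set of pairs $(s,\tau)\in\Gamma$ with $v+\tau g\le s$ on $\Omega$ and equality at $e$. Every such pair satisfies $v_e+\tau g_e\le s$ on $E$.

We claim that $\Gamma^e$ supports $v_e$ on $E$, relative to $g_e$. Given $z$ and a small $r>0$, take a supporting pair $(s_r,\tau_r)\in\Gamma$ at $e+rz$. Then

$$r\,s_r(z)\le(v+\tau_rg)(e+rz)-(v+\tau_rg)(e).$$

Any limit point $(s,\tau)$ as $r\downarrow0$ lies in $\Gamma^e$ and satisfies $s(z)\le v_e(z)+\tau g_e(z)$. This proves the claim.

*Step 2: local models.* Let $U_e$ be a relatively open conic neighborhood of $e$ in $D\setminus\{0\}$ on which $g=g_e$. By compactness, there is $\varepsilon\in(0,\eta/2]$, depending on $e$, such that

$$\eta\,(|z|-e\cdot z)>2\varepsilon|z|\qquad\text{for all nonzero }z\in D\setminus U_e.\tag{8}$$

Write $z^\perp$ for the projection of $z$ onto $e^\perp$. Apply the induction hypothesis on the whole space $e^\perp$, with accuracy $\varepsilon$, to $v_e$, $g_e$ and the projection of $\Gamma^e$. Call the resulting function $q$, and put

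$$p_e(z)=q(z^\perp)+(v(e)-\eta-\varepsilon)\,e\cdot z.$$

For $z\in D$ we have

$$p_e(z)\ \ge\ v_e(z)-\eta\,e\cdot z-2\varepsilon|z|\ \ge\ \hat v(z)+\eta(|z|-e\cdot z)-2\varepsilon|z|.$$

Hence $p_e(z)\ge v(z)-\delta|z|$ on $D$. By (8), $p_e>\hat v$ at all nonzero points of $D\setminus U_e$. On the other hand, $p_e(e)=\hat v(e)-\varepsilon<\hat v(e)$.

*Step 3: patching.* The relatively open sets $\{p_e<\hat v\}$ cover the unit vectors of $D$. Choose a finite subcover, and let $p$ be the minimum of the corresponding functions $p_e$. Then $v(z)-\delta|z|\le p(z)<\hat v(z)$ on $D\setminus\{0\}$, which is the required estimate.

Let $x\in D\setminus\{0\}$, and choose $e$ with $p(x)=p_e(x)$. Since $p_e(x)<\hat v(x)$, we have $x\in U_e$. The induction hypothesis gives a supporting pair $(s',\tau)$ for $q$ at $x^\perp$, where $(s,\tau)\in\Gamma^e$ and $|s'-s^\perp|\le\varepsilon$. Put

$$\sigma(z)=s'(z^\perp)+(s(e)-\eta-\varepsilon)\,e\cdot z.$$

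Then $|\sigma-s|\le\eta+2\varepsilon\le\delta$. Since $s(e)=v(e)+\tau g(e)$, we have $\sigma\ge p_e+\tau g_e$ on $E$, with equality at $x$. Thus $\sigma\ge p+\tau g$ on $U_e$, with equality at $x$. On the rest of $D$, (8) gives

$$\sigma(z)\ \ge\ s(z)-\eta\,e\cdot z-2\varepsilon|z|\ \ge\ \hat v(z)+\tau g(z)\ \ge\ p(z)+\tau g(z).$$

So $(\sigma,\tau)\in\Gamma_\delta$ is a supporting pair at $x$. Any such pair also serves at the origin. □

**Proposition 4** *Let $X$ be a polytope with nonempty interior, let $g$ be continuous and positive on $X$, and let $\alpha\in(0,1)$.*

*(i) The function $g$ is a uniform limit of α-representable functions on $X$ if and only if $\alpha\ge\alpha^*(g)$.*

*(ii) If $g$ is piecewise linear and $\alpha>\alpha^*(g)$, then the restriction of $g$ to any polytope $D_0\subset\operatorname{int}X$ is α-representable.*

*Proof* (i) ⇒ Let α-representable functions $g_k$ converge uniformly to $g$. Take a policy for $g$ on a finite subset, and replace each split $(\mu,\nu)$ by $(\mu+\varepsilon\nu,(1-\varepsilon)\nu)$, where $0<\varepsilon<1$. Whenever $\nu\ne0$, the admissibility inequality becomes strict. So the new policy is admissible for $g_k$ when $k$ is large. By Corollary 1,

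$$\rho\big((I-M-\varepsilon N)^{-1}(1-\varepsilon)N\big)\le\alpha.$$

Letting $\varepsilon\to0$ gives $\rho(Q)\le\alpha$.

⇐ Take $v$ from Lemma 3. Let $D_0=x_0+r(X-x_0)$, where $x_0\in\operatorname{int}X$ and $0<r<1$, and let $\delta>0$. By compactness, finitely many of the pairs in (7) satisfy

$$g\le\min_i(\ell_i-\alpha\lambda_iv)\le g+\delta\quad\text{on }D_0.$$

Choose a polyhedral concave $p$ with $0\le p\le v$ and $\lambda_i(v-p)\le\delta$ on $D_0$ for all $i$. For instance, take the minimum of sufficiently many supporting affine functions of $v$ and subtract a small constant. By Lemma 1, $\min_i(\ell_i-\alpha\lambda_ip)$ is α-representable on $D_0$, and it is within $2\delta$ of $g$ there. Its composition with the homothety from $X$ onto $D_0$ is α-representable on $X$. These compositions converge uniformly to $g$ as $r\to1$ and $\delta\to0$.

(ii) Choose $\alpha'\in(\alpha^*(g),\alpha)$, and choose $\kappa\in(0,1)$ such that $\alpha''=\alpha'/(1-\kappa)<\alpha$. Apply Lemma 3 with $\alpha'$. Let $\Omega_0\supset D_0$ be an open convex set whose closure lies in $\operatorname{int}X$. Choose $\varepsilon>0$ with $\varepsilon v\le\kappa g$ on $\Omega_0$. For $x\in\Omega_0$, let $m_x\ge v$ be an affine function with $m_x(x)=v(x)$, and put

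$$\sigma_x=\frac{\ell_x+\alpha'\varepsilon m_x}{\alpha'(\lambda_x+\varepsilon)},\qquad\tau_x=\frac1{\alpha'(\lambda_x+\varepsilon)}.$$

By (7), $v+\tau_xg\le\sigma_x$ on $\Omega_0$, with equality at $x$. Also, $\ell_x\ge\lambda_xv$ and $\ell_x\ge g$, so on $\Omega_0$

$$\ell_x\ \ge\ (1-\kappa)\lambda_xv+\kappa g\ \ge\ (1-\kappa)(\lambda_x+\varepsilon)v.$$

Hence $\sigma_x\ge v/\alpha''$ on $\Omega_0$.

The pairs $(\ell_x,\lambda_x)$ and the functions $m_x$ are bounded for $x\in\Omega_0$. Therefore the closure $\Gamma$ of the set of pairs $(\sigma_x,\tau_x)$ is compact. Each of its members $(\sigma,\tau)$ has $\tau>0$ and $\sigma\ge v/\alpha''$ on $\Omega_0$.

Extend all functions homogeneously to the cone over $\{1\}\times\Omega_0$, and apply Lemma 4 with $D$ the cone over $\{1\}\times D_0$. Recall that $\min_{D_0}v>0$ and $\alpha''<\alpha$. For small $\delta$ we therefore obtain a polyhedral concave $p>0$ on $D_0$, such that every $x\in D_0$ has an affine $\sigma$ and a number $\tau>0$ with

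$$\sigma\ge p/\alpha\ \text{ and }\ \sigma\ge p+\tau g\ \text{ on }D_0,\qquad\sigma(x)=p(x)+\tau g(x).$$

Subdivide $D_0$ into finitely many polytopes on which both $p$ and $g$ are affine. Take such a pair $(\sigma_i,\tau_i)$ at a relative interior point of each cell. On its cell, $\sigma_i-p-\tau_ig$ is affine and nonnegative and vanishes at a relative interior point. So it vanishes on the whole cell. Thus $g=\min_i(\sigma_i-p)/\tau_i$ on $D_0$. This is (3) with $v=p$, $\ell_i=\sigma_i/\tau_i$ and $\lambda_i=1/(\alpha\tau_i)$. □

## 5 Illustrations with a single leader's variable

### 5.1 Two explicit bounds

Let $X=[a,b]$, and let $g$ be positive, continuous and piecewise linear. Let $x_1,\dots,x_m$ be the points where the slope of $g$ increases, and let $\kappa_j>0$ be the increase at $x_j$. Define

$$G(x,s)=\frac{(\min\{x,s\}-a)(b-\max\{x,s\})}{b-a},\qquad R_{ij}=\frac{G(x_i,x_j)\,\kappa_j}{g(x_j)},\qquad p(x)=\sum_jG(x,x_j)\,\kappa_j.$$

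The matrix $R$ is that of a vibrating string with a mass $\kappa_j/g(x_j)$ at each $x_j$; see [8]. We use the elementary identity that a piecewise linear function vanishing at $a$ and $b$ equals $\sum_sG(\cdot,s)\Delta(s)$, where $\Delta(s)$ is its drop in slope at $s$.

**Proposition 5** *With this notation,*

$$\rho(R)\ \le\ \frac{\alpha^*(g)}{1-\alpha^*(g)}\ \le\ \max_X\frac pg.$$

*Proof* Both $p$ and $g+p$ are concave. By Proposition 1, $g$ is α-representable for $\alpha=\max_Xp/(g+p)$. Corollary 1 now gives the upper bound.

Let $\alpha\in(\alpha^*(g),1)$, and let $P$ consist of $a$, $b$ and the breakpoints of $g$. By Lemma 2, there is a positive α-excessive function $v$ on $P$. Its linear interpolant is concave, by (6) with $\nu=0$.

Let $\xi$ be the distribution with mean $x_j$ on the two neighbors of $x_j$ in $P$. Put $r=g(x_j)/\xi(g)<1$. The split $(r\xi,(1-r)\delta_{x_j})$ is admissible, and (6) rearranges to

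$$v(x_j)-\xi(v)\ \ge\ \frac{1-\alpha}{\alpha}\cdot\frac{v(x_j)}{g(x_j)}\,\big(\xi(g)-g(x_j)\big).$$

The two differences are the same positive multiple of, respectively, the drop in slope of $v$ and the number $\kappa_j$. So the slope of $v$ drops at $x_j$ by at least $\frac{1-\alpha}\alpha\kappa_jv(x_j)/g(x_j)$. Since $v$ is concave and positive, the identity above gives

$$v(x_i)\ge\frac{1-\alpha}\alpha\sum_jR_{ij}v(x_j)\quad\text{for all }i.$$

Hence $\rho(R)\le\alpha/(1-\alpha)$. Let α decrease to $\alpha^*(g)$. □

### 5.2 Zigzag costs

For an integer $k\ge1$ and $\theta\in(0,1)$, let $g^{k,\theta}$ be the function on $[0,2k]$ that equals 1 at even integers, equals θ at odd integers, and is affine in between. Put $\eta=1-\theta$. Condition (2) only requires $\alpha\ge\eta$, whatever the value of $k$.

**Proposition 6** *Let $t=\max\{0,\theta/\eta-1\}$. Then*

$$\frac{\eta}{\eta+\theta\sin^2\frac{\pi}{2k}}\ \le\ \alpha^*(g^{k,\theta})\ \le\ \frac{\eta}{\eta+\theta\sin^2\frac{\pi}{2k+2t}},$$

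*and $g^{k,\theta}$ is representable on all of $[0,2k]$ when α equals the right-hand side. In particular, for $\theta\le1/2$ it is α-representable if and only if*

$$\alpha\ \ge\ \frac{1-\theta}{1-\theta\cos^2(\pi/2k)}.$$

*Proof* Write $g=g^{k,\theta}$.

*Lower bound.* Let $\omega=\pi/2k$. Interpolate the values $u_j=\sin(\omega j)$ linearly between the odd integers $j=-1,1,\dots,2k+1$. The interpolant vanishes at $0$ and $2k$. At each odd $j\in[1,2k-1]$ its slope drops by $2u_j\sin^2\omega$. The slope of $g$ increases there by $2\eta$. Hence $(u_j)$ is a positive eigenvector of $R$ with eigenvalue $\eta/(\theta\sin^2\omega)$, and Proposition 5 applies.

*Upper bound.* Now let $\omega=\pi/(2k+2t)$ and $\alpha=\eta/(\eta+\theta\sin^2\omega)$, so that

$$1-\alpha=\alpha\,(\theta/\eta)\sin^2\omega.\tag{9}$$

Let $v$ interpolate $\sin(\omega(j+t))$ between the odd integers $j=-1,\dots,2k+1$. On $[0,2k]$ it is concave, and $v(0)=v(2k)=\cos\omega\sin(\omega t)\ge0$.

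Fix an odd $j\in[1,2k-1]$ and put $\varphi=\omega(j+t)$. Let $s_j$ be the affine function that agrees with $v$ at $j-1$ and $j+1$. Its slope is $m=\cos\omega\sin\omega\cos\varphi$, and

$$\Delta:=v(j)-s_j(j)=\sin^2\omega\sin\varphi>0.$$

The slopes of $v$ to the left and right of $j$ are $m+\Delta$ and $m-\Delta$. Put

$$\lambda_j=\frac{\eta}{\alpha\Delta},\qquad\ell_j=1+\alpha\lambda_js_j.$$

Then $\ell_j-\alpha\lambda_jv=g$ on $[j-1,j+1]$. Elsewhere on $[0,2k]$ we have $v\le s_j$, and so $\ell_j-\alpha\lambda_jv\ge1\ge g$.

It remains to check that $\lambda_jv\le\ell_j$, that is, that the convex function $1/\lambda_j+\alpha s_j-v$ is nonnegative. By (9), it vanishes at $j$. It attains its minimum there provided that $(1-\alpha)|m|\le\Delta$. Let $\varphi'=\min\{\varphi,\pi-\varphi\}$. Then $\omega\theta/\eta\le\omega(1+t)\le\varphi'\le\pi/2$, and (9) gives

$$(1-\alpha)|m|\ \le\ \sin^2\omega\cdot\frac\theta\eta\,\omega\cos\varphi'\ \le\ \sin^2\omega\cdot\varphi'\cos\varphi'\ \le\ \sin^2\omega\sin\varphi'=\Delta.$$

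Thus (3) holds, and Corollary 1 gives the upper bound. For $\theta\le1/2$ we have $t=0$, and the two bounds coincide. □

Table 1 shows how quickly repeated valleys restrict α.

**Table 1** Smallest possible α for $k$ valleys with $\theta=1/2$

| $k$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Bound from (2) | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| Exact threshold | 0.500 | 0.667 | 0.800 | 0.913 | 0.976 |

For $k=3$ and $\theta=1/2$, the threshold $4/5$ is attained by the follower who maximizes $u$ over $u,w\ge0$ subject to

$$u\le\min\Big\{x,\ \frac{x+1}2,\ \frac{7-x}2,\ 6-x\Big\},$$

$$2w+5u\le2+3x,\qquad4w+5u\le10,\qquad2w+5u\le20-3x,$$

with cost $w$ and $L=0$. In contrast, any decomposition in Proposition 1(ii) has $p(3)\ge5/2$, and so it requires $\alpha\ge5/6$. Thus neither of the simple conditions in Proposition 1 is exact.

Concavity on an interval can be checked three points at a time. No such test exists for $0<\alpha<1$.

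**Corollary 3** *For every $\varepsilon>0$ and every integer $m$, there is a piecewise linear function $g$ on an interval, with values in $[1-\varepsilon,1]$, such that $\alpha^*(g)\ge1-\varepsilon$ while $\alpha^*(g|_P)\le\varepsilon$ for every set $P$ of at most $m$ points.*

*Proof* Take $g^{k,\theta}$ with $\eta=k^{-3/2}$. By Proposition 6, $\alpha^*/(1-\alpha^*)\ge4k^{1/2}/\pi^2$, which tends to infinity with $k$.

The linear interpolant of $g|_P$ has slopes in $[-\eta,\eta]$. So its slope increases at most $m$ times, each time by at most $2\eta$. Moreover, $G\le k/2$ on any subinterval of $[0,2k]$. Proposition 5, applied to this interpolant, gives

$$\alpha^*(g|_P)\le m\eta k/\theta=mk^{-1/2}/\theta,$$

which tends to zero. Take $k$ large. □

## 6 Concluding remarks

When the leader's cost is nonnegative, the parameter α limits the shape of her objective, and the limit is a spectral radius. The restriction is global. Valleys that are each compatible with a small α can together require α close to 1, because one concave follower's value function has to account for all of them. For finitely many observed decisions, the threshold is computable by linear programming and is the best lower bound on α that the leader can infer from her own costs.

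Several questions remain open. Proposition 4(ii) gives exact representations only on polytopes in the interior of the domain. We have not proved that it extends to the boundary in general, and the proof gives no bound on the number of follower's constraints. For leaders with both integer and continuous variables, we have proved only the necessity of $\alpha\ge\alpha^*(g)$. Finally, it would be interesting to find the exact region of pairs $(\gamma,\alpha)$ for which a given function arises in the strong-α-weak model.
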